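\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{bm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ord}{\preceq_{\Phi,\bm p}}

\begin{document}

\title{\textbf{Stochastic comparison of coherent systems with different Archimedean copulas: exact thresholds under random shock}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study when a change of Archimedean survival copula makes a coherent system stochastically longer-lived for every choice of marginal lifetime distributions. The components are exposed to independent Bernoulli shocks, and generators are positive and smooth. Without shocks, only series and parallel systems admit such a comparison. We show that shocks can create it. Suppose that the system survives at most $r$ failures and that the first $r+2$ derivatives of the composed generator $\psi_1\circ\phi_2$ alternate in sign. Then the second of two distinct copulas always gives the longer lifetime if and only if the shock-averaged structure function is supermodular. For a $k$-out-of-$n$ system whose components survive the shock with probability $p$, this means $p\le (k-1)/(n-1)$. Over all systems with a given $r$, the number $r+2$ cannot be lowered, and the usual super-additivity condition suffices only for series systems. For completely monotone generators we identify exactly the pairs that order all supermodular systems. We also determine which structures have a positive threshold and how small or large it can be. Finally, for every $p\in(0,1)$ we construct supermodular systems that have no small cut sets and survive the shocks with probability arbitrarily close to one.

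\subsection*{Keywords}
Usual stochastic order; Archimedean copula; random shock; fail-safe system; coherent system; supermodular function; majorization.\\[4pt]
\textbf{2020 MSC Classification:} 60E15; 90B25; 62H05; 62G30.

\section{Introduction}
The comparison of systems with heterogeneous components goes back to \citet{PP}, who treated all $k$-out-of-$n$ systems with independent components. For dependent components, \citet{LF} compared sample extremes under Archimedean copulas with generators $\phi_1,\phi_2$ and inverses $\psi_1,\psi_2$, assuming that $\psi_2\circ\phi_1$ is super-additive. Random shocks were brought into fail-safe systems with independent components by \citet{ZAZ}, and into series and parallel systems with a common copula by \citet{ANB}. \citet{IG} allowed the two shocked series or parallel systems to have different copulas. They closed by asking for the analogous comparison of fail-safe systems, at both the component level and the system level.

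The obstacle is the change of copula. Dependence helps a series system and harms a parallel one, and every other coherent system contains both arrangements. Recent work reflects this. \citet{AHO} allow two copulas for series and parallel systems, but use a common copula for general $k$-out-of-$n$ systems. \citet{Ta} treats all coherent systems, and takes the ordering of their distortion functions as a hypothesis. \citet{Tb} expands the effect of dependence on a $k$-out-of-$n$ system with identical components in a series with signed weights.

In this paper we show that the shocks themselves can remove the obstacle, and we determine when they do. The copula describes the lifetimes before the shock, the shocks are independent, and two copulas are compared over all marginal distributions. We call a shocked system \emph{admissible} if its structure function, averaged over the shocks, is supermodular. The results are as follows.
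\begin{enumerate}
\item[(i)] A non-parallel system can rank two distinct Archimedean copulas only if it is admissible. An admissible system that survives at most $r$ failures does rank them if $r+2$ derivatives of $\psi_1\circ\phi_2$ alternate in sign (Theorem \ref{t:main}).
\item[(ii)] For $k$-out-of-$n$ systems, admissibility is one explicit inequality (Theorem \ref{t:kn}). A change of copula can then be combined with majorization of the parameters, provided that the survival functions are increasing and concave in the parameter, one generator has log-convex $|\phi^{(r)}|$, and the parameters and shock probabilities are oppositely ordered (Theorem \ref{t:maj}). The case $k=n-1$ answers the question of \citet{IG} in this model.
\item[(iii)] Super-additivity guarantees that dependence helps only for series systems, and the order $r+2$ in (i) is optimal for every $r$ (Theorem \ref{t:sharp}). Two completely monotone generators order all admissible systems exactly when their conditional survival probabilities are in convex order (Theorem \ref{t:frailty}).
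\item[(iv)] A condition on minimal path sets decides whether strong enough shocks make a system admissible. The threshold of a non-series system is either $0$ or lies in $[1-2^{-1/(n-2)},\,(n-2)/(n-1)]$. The upper end is attained and the lower end is asymptotically sharp (Theorem \ref{t:gap}).
\item[(v)] However small the probability of destruction by a shock, as long as it is positive, there are admissible systems that are highly redundant and almost certain to survive the shocks (Theorem \ref{t:rel}).
\end{enumerate}

Several ingredients are known. The second differences that define admissibility are, up to a positive factor, the joint reliability importances of \citet{HL} and \citet{Arm}. The number $(k-1)/(n-1)$ appears for independent components in \citet{BP}. \citet{WH} proved the supermodular order for completely monotone generators when \emph{all} derivatives of $\psi_1\circ\phi_2$ alternate, a condition going back to \citet{Joe}. For such pairs the sufficiency in (i) follows from their theorem. What is new in (i) is the necessity and the optimal finite order, which does not depend on $n$. The sufficiency in Theorem \ref{t:frailty} is an application of the inequality of \citet{FL}; see \citet{AR} for general factor models.

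Section 2 fixes the model and collects lemmas. Section 3 contains the comparison theorems. Sections 4 and 5 examine the conditions on the generators and on the structure, respectively. Section 6 gives applications and Section 7 concludes.

\section{Preliminaries}
Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $A+i$ for $A\cup\{i\}$ and $A+ij$ for $A\cup\{i,j\}$, where $i\ne j$ lie outside $A$. For a vector $\bm t$, put $t_A=\sum_{i\in A}t_i$ and $t^A=\prod_{i\in A}t_i$. Increasing and decreasing are meant in the weak sense. For a set function $a$, define
\[
\Delta_{ij}a(A)=a(A+ij)-a(A+i)-a(A+j)+a(A),\qquad \hat a(B)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}a(A).
\]
Then $a(A)=\sum_{B\subseteq A}\hat a(B)$ and $\widehat{\Delta_{ij}a}(B)=\hat a(B+ij)$. The function $a$ is supermodular if all $\Delta_{ij}a(A)$ are non-negative.

\begin{definition}
A \emph{generator} is a continuous function $\phi:[0,\infty)\to(0,1]$, infinitely differentiable on $(0,\infty)$, with $\phi(0)=1$, $\phi(\infty)=0$ and $(-1)^l\phi^{(l)}\ge0$ for $l\le n$. Its inverse is $\psi$, with $\psi(0)=\infty$. For $B\subseteq[n]$, the corresponding margin of the Archimedean copula is
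\[
C_\phi(\bm u;B)=\phi\Big(\sum_{i\in B}\psi(u_i)\Big).
\]
The generator is \emph{completely monotone} if the sign condition holds for all $l$. In that case $\phi(t)=\E e^{-tV}$ for a positive random variable $V$, called the frailty, and every $|\phi^{(l)}|$ is log-convex.
\end{definition}

\begin{definition}
A smooth function $\omega$ on $(0,\infty)$ is \emph{$m$-alternating} if $(-1)^{l-1}\omega^{(l)}\ge0$ for $1\le l\le m$.
\end{definition}

Given two generators, we write $C_1,C_2$ for their copulas and $\omega=\psi_1\circ\phi_2$. Thus $\omega$ is $2$-alternating exactly when $\psi_2\circ\phi_1$ is convex, which is the usual way of verifying super-additivity.

A coherent system is an increasing function $\Phi:2^{[n]}\to\{0,1\}$ that depends on every component. A set $P$ with $\Phi(P)=1$ is a path set, and a set whose complement is not a path set is a cut set. The lifetime is $T_\Phi(\bm x)=\max_P\min_{i\in P}x_i$, the maximum being over path sets. The \emph{tolerance} $r=n-\min_P|P|$ is the largest number of failures that the system can survive. A $k$-out-of-$n$ system has $r=n-k$, and it is called fail-safe when $r=1$.

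Let the lifetimes $X=(X_1,\dots,X_n)$ have survival copula $C_\phi$ and marginal survival functions $\overline F_i$. Let $I_{p_1},\dots,I_{p_n}$ be independent Bernoulli variables, independent of $X$, with means $p_i\in(0,1]$. Put $q_i=1-p_i$ and $J=\{i:I_{p_i}=1\}$. The shocked lifetimes are $X^p=(X_1I_{p_1},\dots,X_nI_{p_n})$.

\begin{definition}
The \emph{shock-averaged structure function} is $f(A)=\E\,\Phi(A\cap J)$. The pair $(\Phi,\bm p)$ is \emph{admissible} if $f$ is supermodular.
\end{definition}

Note that $\hat f(B)=p^B\hat\Phi(B)$. For $x\ge0$ and $u_i=\overline F_i(x)$,
\begin{equation}\label{e:H}
\PP\big(T_\Phi(X^p)>x\big)=\E f(\{i:X_i>x\})=\sum_{B\subseteq[n]}\hat f(B)\,C_\phi(\bm u;B)=:H_\phi(\bm u).
\end{equation}

\begin{definition}
We write $\phi_1\ord\phi_2$ if $T_\Phi(X^p)\preceq_{st}T_\Phi(Y^p)$ whenever $X$ and $Y$ have survival copulas $C_1$ and $C_2$ and $X_i\stackrel{d}{=}Y_i$ for every $i$. Here $\preceq_{st}$ is the usual stochastic order, that is, the pointwise order of survival functions.
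\end{definition}

By \eqref{e:H}, this relation means that $H_{\phi_1}\le H_{\phi_2}$ on $[0,1]^n$. By continuity, if it fails then it fails for some exponential marginals.

\begin{remark}
Our model is the one used for claim amounts by \citet{NTD}. \citet{IG} attach the copula to the shocked vector instead. If the indicators are independent of the lifetimes, that convention is very restrictive. Indeed, let $X^p$ have survival copula $C_\phi$ with $\phi$ completely monotone, let the $X_i$ be positive and continuous, and let $p_2<1$. Then $\PP(X_1I_{p_1}>x,\,X_2I_{p_2}>0)$ is proportional to $\overline F_1(x)$. With $a=\psi(p_2)>0$, the ratio $\phi(s+a)/\phi(s)$ is therefore constant for large $s$. So $\phi(s+a)^2=\phi(s)\phi(s+2a)$, and equality in the Cauchy--Schwarz inequality forces $V$ to be constant. Thus $C_\phi$ is the independence copula.
\end{remark}

The following lemmas are used in the remaining sections.

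\begin{lemma}\label{l:pos}
Let $E$ be a finite set, $\bm t\in(0,\infty)^E$ and $d\ge0$. Let $a\ge0$ be a function on the subsets of $E$ with $a(A)=0$ whenever $|E\setminus A|>d$. Let $M$ be continuous on $[0,\infty)^E$ and smooth in the interior, with $(-1)^{|D|}\partial_DM\ge0$ for all $D\subseteq E$ with $|D|\le d$. Here $\partial_D$ takes one derivative in each variable of $D$. Then
\[
\sum_{B\subseteq E}\hat a(B)\,M(\bm t1_B)\ge0,
\]
where $\bm t1_B$ equals $\bm t$ on $B$ and $0$ elsewhere.
\end{lemma}

\begin{proof}
The sum equals $\sum_Aa(A)\sum_{B\supseteq A}(-1)^{|B\setminus A|}M(\bm t1_B)$. With $D=E\setminus A$, the inner sum is the integral of $(-1)^{|D|}\partial_DM$ over $\prod_{l\in D}(0,t_l)$, the variables in $A$ being held at $t_l$. It is non-negative whenever $a(A)\ne0$.
\end{proof}

For decreasing vectors, weak supermajorization $\bm\beta\preceq^w\bm\alpha$ means that $\sum_{i\ge l}\beta_i\ge\sum_{i\ge l}\alpha_i$ for every $l$.

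\begin{lemma}[\citealp{MOA}, Theorem 5.A.2]\label{l:moa}
If $\bm\beta\preceq^w\bm\alpha$ and $g$ is increasing and concave, then $(g(\beta_i))_i\preceq^w(g(\alpha_i))_i$.
\end{lemma}

The convex order $W_1\preceq_{cx}W_2$ means that the means are equal and $\E(W_1-w)_+\le\E(W_2-w)_+$ for all $w$.

\begin{lemma}[\citealp{SS}, Theorem 3.A.5]\label{l:cx}
If $W_1\preceq_{cx}W_2$ are bounded and have quantile functions $w_1,w_2$, then $\int_\tau^1(w_2-w_1)\ge0$ for all $\tau\in[0,1]$, with equality at $\tau=0$. Consequently $\int_0^1g\,(w_2-w_1)\ge0$ for every bounded increasing $g$.
\end{lemma}

\begin{lemma}[\citealp{McD}]\label{l:mcd}
Let $Z$ be a function of finitely many independent variables that changes by at most $c_e$ when only the variable with index $e$ is changed. Then $\PP(Z\le\E Z-\eta)\le\exp(-2\eta^2/\sum_ec_e^2)$ for $\eta>0$.
\end{lemma}

\section{Main results for the comparison of lifetimes}
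The first theorem covers every coherent system and every vector of shock probabilities.

\begin{theorem}\label{t:main}
Let $\Phi$ be a coherent system with tolerance $r$, let $\bm p\in(0,1]^n$, and let $\phi_1,\phi_2$ be generators.
\begin{enumerate}
\item[(i)] Suppose that $C_1\ne C_2$ and $\phi_1\ord\phi_2$. If $\Phi$ is not parallel, then $\psi_2\circ\phi_1$ is super-additive and $(\Phi,\bm p)$ is admissible. If $\Phi$ is parallel, then $\psi_2\circ\phi_1$ is sub-additive.
\item[(ii)] If $(\Phi,\bm p)$ is admissible and $\psi_1\circ\phi_2$ is $(r+2)$-alternating, then $\phi_1\ord\phi_2$.
\item[(iii)] If $\Phi$ is parallel and $\psi_1\circ\phi_2$ is $n$-alternating, then $\phi_2\ord\phi_1$.
\end{enumerate}
In particular, if $C_1\neq C_2$ and $\psi_1\circ\phi_2$ is $(r+2)$-alternating, then $\phi_1\ord\phi_2$ if and only if $(\Phi,\bm p)$ is admissible.
\end{theorem}

\begin{proof}
(i) Put $u_l=1$ on $A$ and $u_l=0$ outside $A+ij$. Then \eqref{e:H} gives
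\begin{equation}\label{e:pair}
H_{\phi_2}(\bm u)-H_{\phi_1}(\bm u)=\Delta_{ij}f(A)\,\big[C_2(u_i,u_j)-C_1(u_i,u_j)\big].
\end{equation}
An Archimedean copula is obtained by iterating its bivariate margin, so the bracket does not vanish identically. Substituting $u_i=\phi_1(s)$ and $u_j=\phi_1(t)$ shows that the bracket is everywhere non-negative (non-positive) exactly when $\psi_2\circ\phi_1$ is super-additive (sub-additive).

A non-parallel system has a minimal path set $P=A+ij$ with at least two elements, and there $\Delta_{ij}f(A)=p^P>0$. Hence the bracket is non-negative, and it is positive at some point. Using this point in \eqref{e:pair} for arbitrary $i,j,A$ shows that $f$ is supermodular. For a parallel system, $\Delta_{12}f(\emptyset)=-p_1p_2<0$, so the bracket is non-positive.

(ii) By continuity we may take $\bm u\in(0,1)^n$. Put $t_i=\psi_2(u_i)$ and $\chi=-\phi_1'$. Then $C_2(\bm u;B)=\phi_1(\omega(t_B))$ and $C_1(\bm u;B)=\phi_1(\sum_{i\in B}\omega(t_i))$. For $B\ne\emptyset$ it follows that
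\begin{equation}\label{e:int}
C_2(\bm u;B)-C_1(\bm u;B)=\Big[\sum_{i\in B}\omega(t_i)-\omega(t_B)\Big]\int_0^1\chi\Big(s\,\omega(t_B)+(1-s)\sum_{i\in B}\omega(t_i)\Big)ds.
\end{equation}
We split the first factor into contributions of pairs. Let $g_j(y)=\omega(y+t_j)-\omega(y)$ and $\kappa_{ij}(y)=g_j(y)-g_j(y+t_i)$. Telescoping twice gives
\begin{equation}\label{e:tel}
\sum_{j\in B}\omega(t_j)-\omega(t_B)=\sum_{j\in B}\big[g_j(0)-g_j(t_{B\cap[j-1]})\big]=\sum_{i,j\in B,\ i<j}\kappa_{ij}(t_{B\cap[i-1]}).
\end{equation}
For $i<j$, let $E=[n]\setminus\{i,j\}$, and for $\bm z\in[0,\infty)^E$ define
\begin{align*}
L_s(\bm z)&=s\,\omega(t_i+t_j+z_E)+(1-s)\Big[\omega(t_i)+\omega(t_j)+\sum_{l\in E}\omega(z_l)\Big],\\
M_{ij}(\bm z)&=\kappa_{ij}(z_{[i-1]})\int_0^1\chi(L_s(\bm z))\,ds.
\end{align*}
Combining \eqref{e:H}, \eqref{e:int} and \eqref{e:tel}, we obtain
\begin{equation}\label{e:dec}
H_{\phi_2}(\bm u)-H_{\phi_1}(\bm u)=\sum_{i<j}\ \sum_{B\subseteq[n]\setminus\{i,j\}}\widehat{\Delta_{ij}f}(B)\,M_{ij}(\bm t1_B).
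\end{equation}

Fix $i<j$ and put $d=\min(r,n-2)$. The function $\Delta_{ij}f$ is non-negative. It vanishes at $A$ unless $A+ij$ is a path set, and hence whenever $|E\setminus A|>d$. By Lemma \ref{l:pos}, it remains to check the signs of the derivatives of $M_{ij}$ up to order $d$. For $l\le d$,
\[
(-1)^l\kappa_{ij}^{(l)}(y)=\int_0^{t_i}\!\!\int_0^{t_j}(-1)^{l+1}\omega^{(l+2)}(y+v+w)\,dw\,dv\ge0.
\]
Next, for $|D|\le d$, the chain rule gives
\[
\partial_D\,\chi(L_s)=\sum_{\Pi}\chi^{(|\Pi|)}(L_s)\prod_{G\in\Pi}\partial_GL_s,
\]
where $\Pi$ runs over the partitions of $D$. The factor $\chi^{(|\Pi|)}$ has sign $(-1)^{|\Pi|}$, and $\partial_GL_s$ has sign $(-1)^{|G|-1}$. So every term has sign $(-1)^{|D|}$. Leibniz's rule now gives $(-1)^{|D|}\partial_DM_{ij}\ge0$, and \eqref{e:dec} is non-negative.

(iii) Here $-\Delta_{ij}f(A)=p_ip_jq^A\ge0$. The same argument with $d=n-2$ shows that \eqref{e:dec} is non-positive.

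For the final assertion, note that $\psi_2\circ\phi_1$ is convex and hence super-additive. It cannot also be sub-additive, because $C_1\ne C_2$. So the parallel case of (i) does not occur, and (i) and (ii) give the equivalence.
\end{proof}

\begin{remark}\label{r:fam}
The alternation holds to all orders within the standard families when $\theta_1<\theta_2$. For Clayton generators $(1+\theta t)^{-1/\theta}$, $\theta>0$, we have $\omega'(t)=(1+\theta_2t)^{\theta_1/\theta_2-1}$. For Gumbel generators $\exp(-t^{1/\theta})$, $\theta\ge1$, we have $\omega(t)=t^{\theta_1/\theta_2}$. For Ali--Mikhail--Haq generators $(1-\theta)/(e^t-\theta)$, $0\le\theta<1$, we have $\omega'(t)=(1-ce^{-t})^{-1}$ with $c=(\theta_2-\theta_1)/(1-\theta_1)$. Theorem \ref{t:main} itself does not require complete monotonicity or positive dependence.
\end{remark}

Admissibility involves exponentially many inequalities. For $k$-out-of-$n$ systems a single one suffices. Let $e_l$ denote the elementary symmetric polynomials, with $e_0=1$ and $e_{-1}=0$.

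\begin{theorem}\label{t:kn}
Let $2\le k\le n-1$, $0<p_1\le\dots\le p_n<1$ and $o_i=p_i/q_i$. The $k$-out-of-$n$ system is admissible if and only if
\begin{equation}\label{e:kn}
e_{k-1}(o_3,\dots,o_n)\le e_{k-2}(o_3,\dots,o_n).
\end{equation}
For a common value $p$ this reads $p\le(k-1)/(n-1)$. For a fail-safe system it reads $\sum_{i=3}^nq_i/p_i\ge1$.

Consequently, if $C_1\ne C_2$ and $\psi_1\circ\phi_2$ is $(n-k+2)$-alternating, then $X^p_{n-k+1:n}\preceq_{st}Y^p_{n-k+1:n}$ for all common marginals if and only if \eqref{e:kn} holds. If \eqref{e:kn} fails, then no two distinct Archimedean copulas are ordered by this system.
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{e:kn2}
\frac{\Delta_{ij}f(A)}{p_ip_j}=\PP(|A\cap J|=k-2)-\PP(|A\cap J|=k-1)=q^A\,(e_{k-2}-e_{k-1})\big((o_l)_{l\in A}\big).
\end{equation}
The choice $A=\{3,\dots,n\}$ shows that \eqref{e:kn} is necessary. Conversely, $e_{k-1}/e_{k-2}$ is increasing in each of $n-2$ positive variables. Indeed, its partial derivative has the sign of $e_{k-2}^2-e_{k-1}e_{k-3}$ in the other variables, and this is non-negative by Newton's inequalities. If $|A|\le n-2$, then $(o_l)_{l\in A}$, padded with zeros and sorted, is coordinatewise at most $(o_3,\dots,o_n)$. By continuity, \eqref{e:kn} implies that \eqref{e:kn2} is non-negative. The two special forms follow by substitution, and the last two assertions follow from Theorem \ref{t:main}.
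\end{proof}

\begin{example}
Take a $2$-out-of-$3$ system with identical components of reliability $u$. Let $C_1$ be the independence copula and $C_2$ the Clayton copula with $\theta=1$. Then
\[
H_{\phi_2}-H_{\phi_1}=p^2u(1-u)^2\,\frac{3(3-2u)-2p(1+2u)(2-u)}{(2-u)(3-2u)}.
\]
Without shocks the numerator is $(1-2u)(5-2u)$, so the survival curves cross. At the threshold $p=1/2$ it is $(1-u)(7-2u)\ge0$, and the crossing has disappeared.
\end{example}

\begin{remark}
For Clayton copulas the threshold is exact even with identical components. Let $h(p)=\PP(\mathrm{Bin}(n,p)\ge k)$ and $W=e^{-V\psi(u)}$. Then $H_\phi(u,\dots,u)=\E h(pW)$. As $u\uparrow1$, we have $\E(1-W)=1-u$, $\E(1-W)^2\sim(1+\theta)(1-u)^2$ and $\E(1-W)^3=O((1-u)^3)$. Hence
\[
H_{\phi_2}-H_{\phi_1}=\tfrac12(\theta_2-\theta_1)p^2h''(p)(1-u)^2+o\big((1-u)^2\big),
\]
and $h''(p)<0$ for $(k-1)/(n-1)<p<1$.
\end{remark}

Can the marginal distributions be changed at the same time as the copula? For series systems, Theorem 3.3 of \citet{IG} does this when $t\psi'(t)$ is increasing, that is, when $\phi$ is log-convex. For tolerance $r$ we use log-convexity of $|\phi^{(r)}|$. The next lemma is a finite-order form of the link between log-convex derivatives and conditional monotonicity found by \citet{MS}.

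\begin{lemma}\label{l:mono}
Let $1\le r\le n-2$ and $\chi_l=(-1)^l\phi^{(l)}$, and suppose that $\chi_r$ is positive and log-convex. Let $E$ be finite, $\bm t\in(0,\infty)^E$ and $1\le l\le r$. Let $a\ge0$ be an increasing function on the subsets of $E$ that vanishes whenever $|E\setminus A|>r-l$. Then
\[
R_l[a](s)=\frac1{\chi_l(s)}\sum_{B\subseteq E}\hat a(B)\,\chi_l(s+t_B)
\]
is non-negative and increasing in $s>0$.
\end{lemma}

\begin{proof}
Each of $\chi_1,\dots,\chi_r$ decreases to zero, and $\chi_l(s)=\int_0^\infty\chi_{l+1}(s+z)\,dz$. So all of them are positive and log-convex. Lemma \ref{l:pos} gives $R_l[a]\ge0$, and this does not use that $a$ is increasing.

We prove monotonicity by induction on $|E|$, for all $l$ together. If $E=\emptyset$, the function is constant. Otherwise fix $e\in E$, and put $a^-(A)=a(A)$ and $a^+(A)=a(A+e)$ for $A\subseteq E\setminus\{e\}$. Writing $N_l=\chi_lR_l$, we have $N_l[\,\cdot\,]'=-N_{l+1}[\,\cdot\,]$ for $l<r$, and
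\[
N_l[a](s)=N_l[a^+](s+t_e)+N_l[a^-](s)-N_l[a^-](s+t_e).
\]
If $l=r$, then $a^-=0$, and $R_l[a](s)=R_l[a^+](s+t_e)\,\chi_l(s+t_e)/\chi_l(s)$ is a product of non-negative increasing functions.

If $l<r$, let $Z_s$ have survival function $z\mapsto\chi_l(s+z)/\chi_l(s)$. By log-convexity, $Z_s$ is stochastically increasing in $s$. The last display says that $R_l[a](s)=\E\,g(s,Z_s)$, where
\[
g(s,z)=\begin{cases}R_{l+1}[a^-](s+z),&z\le t_e,\\ R_l[a^+](s+t_e),&z>t_e.\end{cases}
\]
By induction, $R_{l+1}[a^-]$, $R_l[a^-]$ and $R_l[a^+]$ are increasing. Since
\[
0\le R_l[a^-]'=\frac{\chi_{l+1}}{\chi_l}\big(R_l[a^-]-R_{l+1}[a^-]\big)
\]
and $R_l[a^+-a^-]\ge0$, we get $R_{l+1}[a^-]\le R_l[a^-]\le R_l[a^+]$. So $g$ is increasing in both arguments, and $R_l[a]$ is increasing.
\end{proof}

\begin{theorem}\label{t:maj}
Let $2\le k\le n-1$ and $r=n-k$. Let $X$ and $Y$ have Archimedean survival copulas generated by $\phi_1$ and $\phi_2$, with $X_i\sim F(\cdot,\alpha_i)$ and $Y_i\sim F(\cdot,\beta_i)$. Then $X^p_{r+1:n}\preceq_{st}Y^p_{r+1:n}$ if
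\begin{enumerate}
\item[(i)] $\bm\alpha$ and $\bm\beta$ are decreasing, $\bm\beta\preceq^w\bm\alpha$, and $0<p_1\le\dots\le p_n<1$ satisfy \eqref{e:kn};
\item[(ii)] $\psi_1\circ\phi_2$ is $(r+2)$-alternating, and $|\phi_1^{(r)}|$ or $|\phi_2^{(r)}|$ is positive and log-convex;
\item[(iii)] $\overline F(x,\theta)$ is increasing and concave in $\theta$ for every $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u_i=\overline F(x,\alpha_i)$ and $v_i=\overline F(x,\beta_i)$. Both vectors are decreasing, and $\bm v\preceq^w\bm u$ by Lemma \ref{l:moa}. Theorems \ref{t:main} and \ref{t:kn} give $H_{\phi_1}\le H_{\phi_2}$. So it suffices to prove $H_\phi(\bm u)\le H_\phi(\bm v)$ for the generator $\phi$ with log-convex $|\phi^{(r)}|$. By applying $y\mapsto\eta+(1-2\eta)y$ to all coordinates and letting $\eta\downarrow0$, we may assume that $\bm u,\bm v\in(0,1)^n$.

Let $\bm w\in(0,1)^n$ be decreasing and put $t_l=\psi(w_l)$. Fix $i<j$, so that $t_i\le t_j$. On the subsets of $E=[n]\setminus\{i,j\}$, let $a(A)=\PP(|A\cap J|=k-1)$. This function vanishes when $|E\setminus A|>r-1$. It is increasing, because $a(A+l)-a(A)$ is $p_l$ times the quantity \eqref{e:kn2}. Moreover $f(A+i)-f(A)=p_ia(A)$, and likewise for $j$. Differentiating \eqref{e:H} therefore gives
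\[
\partial_iH_\phi(\bm w)=p_iR_1[a](t_i)+\frac{K}{\chi_1(t_i)},\qquad
\partial_jH_\phi(\bm w)=p_jR_1[a](t_j)+\frac{K}{\chi_1(t_j)},
\]
where $K=\sum_{B\subseteq E}\widehat{\Delta_{ij}f}(B)\chi_1(t_i+t_j+t_B)$. Lemma \ref{l:pos} gives $K\ge0$. Since $p_i\le p_j$ and $\chi_1$ is decreasing, Lemma \ref{l:mono} yields
\[
0\le\partial_1H_\phi(\bm w)\le\dots\le\partial_nH_\phi(\bm w).
\]
Summation by parts shows that $\sum_i(v_i-u_i)\,\partial_iH_\phi(\bm w)\ge0$. Integrating along the segment from $\bm u$ to $\bm v$ completes the proof.
\end{proof}

\begin{remark}
Concavity in (iii) cannot be weakened to log-concavity. Take independent components, a common $p$, and $\overline F(x,\theta)=e^{-(1-\theta)x}$ for $\theta\in(0,1)$. Let $\bm\alpha$ be non-constant, and let $\bm\beta$ be constant with the same sum. As $x\to\infty$, the reliability is asymptotic to $p^ke_k(\bm u)$. Since $k<n$, this decays more slowly for $\bm\alpha$ than for $\bm\beta$, in agreement with \citet{PP}.
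\end{remark}

\begin{example}
Consider a fail-safe system with four log-logistic components, $\overline F(x,\theta)=\theta/(\theta+x^2)$. Let $\bm\alpha=(9,4,2,1)$, $\bm\beta=(6,5,3,2)$ and $\bm p=(0.4,0.5,0.6,0.7)$. Here $q_3/p_3+q_4/p_4=23/21\ge1$. Hence $X^p_{2:4}\preceq_{st}Y^p_{2:4}$ for any two Gumbel survival copulas with $\theta_1\le\theta_2$.
\end{example}

\section{Main results for the generators}
Theorem \ref{t:main} asks for one more derivative for each tolerated failure. Is this really needed, or might super-additivity be enough for completely monotone generators? We answer with two constructions. The first produces generators and the second produces systems. For a generator $\phi_a$, write $\delta_{a,l}(u)=\phi_a(l\psi_a(u))$.

\begin{lemma}\label{l:pert}
Let $\phi_1(t)=1/(2e^t-1)$ and $\chi=-\phi_1'$. Fix an integer $m\ge1$ and a number $c>0$, and put $\gamma(t)=c^m-(c-t)_+^m$. Suppose that $t>0$ and real numbers $b_1,\dots,b_L$ satisfy
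\begin{equation}\label{e:pert}
\sum_{l=1}^Lb_l\,\chi(lt)\,[\,l\gamma(t)-\gamma(lt)\,]<0.
\end{equation}
Then there are a completely monotone generator $\phi_2$ and a point $u\in(0,1)$ such that $\psi_1\circ\phi_2$ is $(m+1)$-alternating and $\sum_lb_l[\delta_{2,l}(u)-\delta_{1,l}(u)]<0$.
\end{lemma}

\begin{proof}
Let $Z$ be a sum of independent exponential variables with rates $N,N+1,\dots,\lfloor Ne^c\rfloor$. As $N\to\infty$, its mean tends to $c$ and its higher cumulants tend to $0$. So $Z\to c$ in $L^m$, and
\[
\tilde\gamma(s)=\E\big[Z^m-(Z-s)_+^m\big]
\]
tends to $\gamma(s)$ for every $s\ge0$. Fix $N$ so large that \eqref{e:pert} holds with $\tilde\gamma$ in place of $\gamma$. Differentiation shows that $\tilde\gamma$ is $(m+1)$-alternating. The density of $Z$ is a linear combination of exponentials with integer rates. Hence $\tilde\gamma(s)=Q(e^{-s})$ for a real polynomial $Q$ with $Q(1)=0$.

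For $\varepsilon>0$, put $\phi_2(s)=\phi_1(s+\varepsilon\tilde\gamma(s))$. Then $\psi_1\circ\phi_2$ is $(m+1)$-alternating, and
\[
\phi_2(s)=G_\varepsilon(e^{-s}),\qquad G_\varepsilon(z)=\frac{z}{2e^{\varepsilon Q(z)}-z}.
\]
By Rouch\'e's theorem, for small $\varepsilon$ the function $G_\varepsilon$ has exactly one pole in $|z|\le3$. This pole is simple and real. As $\varepsilon\to0$, it tends to $2$ and its residue tends to $-2$. Also $|G_\varepsilon|\le4$ on $|z|=3$ for small $\varepsilon$. By the residue theorem, the $j$-th Taylor coefficient of $G_\varepsilon$ is then at least $(5/2)^{-j-1}-4\cdot3^{-j}$. This is positive for $j\ge j_0$, where $j_0$ does not depend on $\varepsilon$. The coefficients with $1\le j<j_0$ tend to $2^{-j}$, and the constant term is zero. So for small $\varepsilon$, $\phi_2$ is the Laplace transform of a positive integer-valued random variable.

Finally, let $u=\phi_2(t)$. Then
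\[
\delta_{2,l}(u)-\delta_{1,l}(u)=\phi_1\big(lt+\varepsilon\tilde\gamma(lt)\big)-\phi_1\big(lt+\varepsilon l\tilde\gamma(t)\big)
=\varepsilon\chi(lt)[\,l\tilde\gamma(t)-\tilde\gamma(lt)\,]+O(\varepsilon^2),
\]
which gives the required inequality for small $\varepsilon$.
\end{proof}

\begin{lemma}\label{l:wt}
Let $r\ge1$, and let $\phi_1,\phi_2$ be completely monotone. Suppose that $\phi_1\ord\phi_2$ for every admissible system with tolerance $r$ and a common shock probability, with any number of components. For $L\ge1$ and $u\in(0,1)$, let $K_a$ be the number of failures among $L$ unshocked components with reliability $u$ and survival copula $C_a$. Then
\[
\E(r+1-K_1)_+\le\E(r+1-K_2)_+ .
\]
\end{lemma}

\begin{proof}
Fix $\rho>1$ and let $N$ be large. Take $L$ marked components of weight $1$ and, for $w=1,\dots,r$, a further $\lfloor N\rho^w/w\rfloor$ components of weight $w$. Let the system work when the failed components have total weight at most $r$. It is coherent and has tolerance $r$. Put $p=1-1/N$.

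As $N\to\infty$, the weight destroyed by the shocks converges in law. The limit has generating function
\[
\exp\Big(\sum_{w=1}^r\frac{\rho^w}{w}(z^w-1)\Big)=\frac{c_\rho}{1-\rho z}+O(z^{r+1}),\qquad c_\rho=\exp\Big(-\sum_{w=1}^r\frac{\rho^w}{w}\Big).
\]
The limit is unchanged if a bounded number of components is removed. Its mass function is $g(y)=c_\rho\rho^y$ for $0\le y\le r$, and $g(y)=0$ for $y<0$. Let $G$ be its distribution function, and let $w(D)$ be the total weight of a set $D$. Then $f([n]\setminus D)-G(r-w(D))\to0$ uniformly in $D$, both terms being zero when $w(D)>r$.

Consider components $i,j$ of weights $w_i,w_j$ and a set $A$, and put $y=r-w([n]\setminus(A+ij))$. If $y<0$, then $\Delta_{ij}f(A)=0$. If $y\ge0$, then
\[
\Delta_{ij}f(A)=\sum_{l=0}^{w_i-1}\big[g(y-l)-g(y-w_j-l)\big]+o(1)
\]
uniformly. Every summand is non-negative and the first is positive. There are finitely many triples $(y,w_i,w_j)$, so the system is admissible for large $N$.

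Give the marked components reliability $u$ and the others reliability $1$. Letting $N\to\infty$ in the hypothesis gives $\E G(r-K_1)\le\E G(r-K_2)$. As $\rho\downarrow1$, $G(r-K)$ tends to $c_1(r+1-K)_+$, which proves the claim.
\end{proof}

\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item[(i)] For every non-series coherent system and every $\bm p\in(0,1]^n$, there are completely monotone generators such that $\psi_2\circ\phi_1$ is convex, hence super-additive, but $\phi_1\ord\phi_2$ fails.
\item[(ii)] For every $r\ge1$, there are an admissible system with tolerance $r$ and completely monotone generators such that $\psi_1\circ\phi_2$ is $(r+1)$-alternating but $\phi_1\ord\phi_2$ fails.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There are at least two minimal path sets, and $\hat\Phi=1$ on each. Since $\sum_B\hat\Phi(B)=1$, some set $S$ has $\hat f(S)<0$, and necessarily $L=|S|\ge2$. Put $u_i=u$ on $S$ and $u_i=0$ elsewhere. Then
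\[
H_{\phi_2}-H_{\phi_1}=\sum_{l=1}^Lb_l[\delta_{2,l}(u)-\delta_{1,l}(u)],\qquad b_l=\sum_{B\subseteq S,\ |B|=l}\hat f(B).
\]
Apply Lemma \ref{l:pert} with $m=1$, $t=1$ and $c=L-\frac12$. The bracket in \eqref{e:pert} equals $(l-c)_+$, so the sum there is $\frac12\hat f(S)\chi(L)<0$.

(ii) Take $L=r+2$, $m=r$, $b_l=(-1)^l\binom Ll$ and $c=(L-\frac12)t$. An $L$-th difference annihilates polynomials of degree less than $L$. Therefore
\[
\sum_{l=1}^Lb_l[\,l\gamma(t)-\gamma(lt)\,]=\sum_{l=0}^Lb_l(c-lt)_+^r=-b_L(c-Lt)^r=-(t/2)^r.
\]
Each bracket is a constant multiple of $t^r$, and $\chi(lt)\to2$ as $t\to0$. So \eqref{e:pert} holds for small $t$. By Lemma \ref{l:pert} and inclusion--exclusion, we obtain completely monotone generators with $(r+1)$-alternating $\psi_1\circ\phi_2$ and a value $u$ for which
\begin{equation}\label{e:uo}
\PP(K_2=L)<\PP(K_1=L).
\end{equation}
Now $(r+1-K)_+=r+1-K+1_{\{K=L\}}$ for $0\le K\le L$, and $\E K_1=\E K_2$. So the conclusion of Lemma \ref{l:wt} is false for this pair, and hence so is its hypothesis.
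\end{proof}

\begin{remark}
For fail-safe systems, Theorem \ref{t:sharp}(i) shows that the third derivative is needed at every shock level. For $r=0$ the order $2$ is clearly optimal, since every composition is $1$-alternating. Inequality \eqref{e:uo} with $r=1$ also shows that two trivariate, completely monotone Archimedean copulas can be ordered pointwise while their survival functions are not ordered in the same direction. So the distinction between copulas and survival copulas cannot be dropped from super-additive comparisons.
\end{remark}

The alternation condition is optimal in its order, but it is a condition on the composition alone. The next theorem gives a condition on the pair that is both necessary and sufficient.

\begin{theorem}\label{t:frailty}
Let $\phi_1,\phi_2$ be completely monotone, with frailties $V_1,V_2$. Then $\phi_1\ord\phi_2$ for every admissible $(\Phi,\bm p)$, with any number of components, if and only if
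\begin{equation}\label{e:cx}
e^{-V_1\psi_1(u)}\preceq_{cx}e^{-V_2\psi_2(u)}\quad\text{for every }u\in(0,1).
\end{equation}
\end{theorem}

\begin{proof}
Put $W_a(u)=e^{-V_a\psi_a(u)}$, which has mean $u$. Given $V_a$, the count $K_a$ of Lemma \ref{l:wt} is binomial with parameters $L$ and $1-W_a(u)$. Suppose that all admissible systems are ordered. Divide the conclusion of that lemma by $L$, and let $L\to\infty$ with $r/L\to1-w$, where $w\in(0,1)$. The law of large numbers gives $\E(W_1(u)-w)_+\le\E(W_2(u)-w)_+$, which is \eqref{e:cx}.

For the converse we follow the argument behind the inequality of \citet{FL}. Let $\tilde f(\bm w)=\sum_B\hat f(B)w^B$. For $i\ne j$, the function $\partial_i\partial_j\tilde f$ is multi-affine and takes the values $\Delta_{ij}f(A)\ge0$ at the vertices of the unit cube. So each $\partial_i\tilde f$ is increasing on the cube. Fix $\bm u\in(0,1)^n$, and let $w_{a,i}$ be the quantile function of $W_a(u_i)$. The variables $W_a(u_1),\dots,W_a(u_n)$ are decreasing functions of the same variable $V_a$. Hence $H_{\phi_a}(\bm u)=\int_0^1\tilde f(\bm w_a(\tau))\,d\tau$, and
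\[
H_{\phi_2}(\bm u)-H_{\phi_1}(\bm u)=\sum_i\int_0^1\!\!\int_0^1\partial_i\tilde f\big((1-s)\bm w_1(\tau)+s\bm w_2(\tau)\big)\,\big(w_{2,i}(\tau)-w_{1,i}(\tau)\big)\,d\tau\,ds.
\]
The first factor is increasing in $\tau$, so each inner integral is non-negative by Lemma \ref{l:cx}.
\end{proof}

\section{Main results for the system structure}
We now ask which systems can be made admissible. Strengthening the shocks preserves admissibility. Indeed, if $\bm p'\le\bm p$, then the second differences for $\bm p'$ are
\[
\frac{p_i'p_j'}{p_ip_j}\,\E\,\Delta_{ij}f(A\cap J'),
\]
where $J'$ contains each $l$ independently with probability $p_l'/p_l$. So there is a \emph{threshold} $p^*(\Phi)\in[0,1]$ such that a common value $p>0$ is admissible exactly when $p\le p^*(\Phi)$. Series systems have $p^*=1$. Consider the following condition on the structure.
\begin{quote}
(P) Whenever $A+i$ and $A+j$ are path sets and $A$ is not, some minimal path set contained in $A+ij$ contains both $i$ and $j$.
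\end{quote}

\begin{theorem}\label{t:gap}
Let $\Phi$ be a non-series coherent system with $n\ge3$ components.
\begin{enumerate}
\item[(i)] If \textup{(P)} fails, then no $\bm p$ is admissible.
\item[(ii)] If \textup{(P)} holds, then
\[
1-2^{-1/(n-2)}\le p^*(\Phi)\le\frac{n-2}{n-1}.
\]
\item[(iii)] The fail-safe system attains the upper bound. For each $n\ge5$, some system has $0<p^*\le1-2^{-1/(n-4)}$. So the smallest positive threshold is asymptotic to $(\log2)/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i,j$, and call $B$ positive or negative if $\Delta_{ij}\Phi(B)$ equals $1$ or $-1$. The only other possible value is $0$. A set $B$ is negative when $B+i$ and $B+j$ are path sets and $B$ is not. It is positive when $B+ij$ is a path set and neither $B+i$ nor $B+j$ is. For $\bm p\in(0,1)^n$ and $o_l=p_l/q_l$,
\begin{equation}\label{e:sum}
\Delta_{ij}f(A)=p_ip_jq^A\sum_{B\subseteq A}o^B\,\Delta_{ij}\Phi(B).
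\end{equation}

(i) If (P) fails at $A,i,j$, then $A$ is negative and has no positive subset. So \eqref{e:sum} is negative. Vectors with some $p_l=1$ are excluded as well, because strengthening the shocks preserves admissibility.

(ii) Under (P), every negative set strictly contains a positive one. The proper supersets of $B$ within $A$ have total weight at most $o^B(1/q^A-1)$. So the sum in \eqref{e:sum} is at least $(2-1/q^A)\sum o^B$, where the last sum is over positive $B\subseteq A$. Therefore
\begin{equation}\label{e:half}
\text{(P) and }q^A\ge\tfrac12\quad\Longrightarrow\quad\Delta_{ij}f(A)\ge0.
\end{equation}
Since $|A|\le n-2$, the lower bound follows.

For the upper bound, choose an inclusion-minimal set $S$ that contains at least two minimal path sets, and let $P_1,\dots,P_m$ be all those it contains. Any two of them have union $S$. So the sets $D_l=S\setminus P_l$ are non-empty and pairwise disjoint. Order them so that their sizes satisfy $d_1\ge d_2\ge\dots\ge d_m$. Take $i\in D_1$, $j\in D_2$ and $A=S\setminus\{i,j\}$. A subset of $S$ is a path set exactly when its complement in $S$ lies in one $D_l$. Hence $A$ is the only negative subset of $A$, and $B\subseteq A$ is positive exactly when $\emptyset\ne A\setminus B\subseteq D_l$ for some $l\ge3$. Thus
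\begin{equation}\label{e:min}
\Delta_{ij}f(A)=p^{|S|}\Big[\sum_{l\ge3}(p^{-d_l}-1)-1\Big].
\end{equation}
This is negative if $m=2$. Otherwise put $d=d_3$, so that $\sum_{l\ge3}d_l\le n-2d$. Suppose that $p>(n-2)/(n-1)$, that is, $x=1/p-1<1/(n-2)$. By the mean value theorem and Bernoulli's inequality,
\[
\sum_{l\ge3}(p^{-d_l}-1)\le(n-2d)\,x(1+x)^{d-1}\le\frac{(n-2d)\,x}{1-(d-1)x}<\frac{n-2d}{n-d-1}\le1.
\]
So $p$ is not admissible.

(iii) The first assertion is in Theorem \ref{t:kn}. For the second, let $R=\{5,\dots,n\}$, and take as minimal path sets
\[
\{1,2,3,4\},\qquad\{1,3,a,b\}\ \ (a,b\in R+4),\qquad\{2,4,a,b\}\ \ (a,b\in R+3),
\]
where $a\ne b$. To verify (P), let $P$ and $P'$ be minimal path sets with $i\in P\setminus P'$ and $j\in P'\setminus P$. We need a minimal path set in $P\cup P'$ that contains $i$ and $j$. Up to symmetry there are four cases.
\begin{itemize}
\item If $i,j\in R$, then $P$ is of the second or third type with $a=i$. Replace $b$ by $j$.
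\item If $i\in R$ and $j\in\{1,3\}$, then $P\supseteq\{2,4\}$ and $3\in P'$. Use $\{1,3,4,i\}$ if $j=1$, and $\{2,4,3,i\}$ if $j=3$.
\item If $i\in\{1,3\}$ and $j\in\{2,4\}$, then $P\supseteq\{1,3\}$ and $P'\supseteq\{2,4\}$. Use $\{1,2,3,4\}$.
\item The case $\{i,j\}=\{1,3\}$ cannot occur, since every minimal path set containing $1$ contains $3$.
\end{itemize}
So $p^*>0$. For the pair $1,2$, the only positive set is $\{3,4\}$, and the negative sets are its proper supersets. Hence $\Delta_{12}f(\{3,\dots,n\})=p^4(2q^{n-4}-1)$, which gives the stated bound.
\end{proof}

\begin{remark}
Take $p=1$ in Theorems \ref{t:main} and \ref{t:gap}. It follows that without shocks, only series and parallel systems can order two distinct Archimedean copulas for all marginals.
\end{remark}

\begin{example}
Let the components be the edges of a connected loopless network, which works when all its vertices are connected. The minimal path sets are the spanning trees. Two non-parallel edges of a connected graph lie in a common spanning tree, whereas two parallel edges violate (P). So $p^*>0$ exactly when the network has no parallel edges.

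Two-terminal networks behave differently. If there are two routes between the terminals, add to the first route the part of the second from its first departure to its first return. The resulting set contains exactly two minimal path sets, so $p^*=0$ by \eqref{e:min}.
\end{example}

At its threshold, a large fail-safe system survives the shocks with probability close to $2/e$. One might therefore expect that a redundant system can be admissible only if the shocks often destroy it. The last theorem shows that this is false. Building a monotone function from randomly chosen sets is a device used by \citet{Tal} for another purpose. Here it is arranged so that all second differences are controlled at once.

\begin{theorem}\label{t:rel}
For every $p\in(0,1)$, $\varepsilon>0$ and integer $L$, there is a coherent system such that
\begin{enumerate}
\item[(i)] every cut set has more than $L$ components;
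\item[(ii)] with common shock survival probability $p$, the system survives the shocks with probability at least $1-\varepsilon$;
\item[(iii)] the system is admissible at $p$.
\end{enumerate}
In particular, within each family of Remark \ref{r:fam}, its shocked lifetime is stochastically increasing in the dependence parameter, for all marginal distributions.
\end{theorem}

\begin{proof}
\emph{Step 1: a reliability profile.} Choose $\sigma\in(0,1)$ with $\sigma^6>1-\varepsilon$. For a large integer $T$, put $\Lambda=\sigma T$ and
\[
b_m=\min\Big\{\binom m6\Big/\binom T6,\ 1\Big\}.
\]
The second difference $b''_m=b_{m+2}-2b_{m+1}+b_m$ equals $\binom m4/\binom T6$ for $m\le T-2$. It equals $-6/T$ for $m=T-1$, and it vanishes for $m\ge T$.

Let $M_\lambda$ be Poisson with mean $\lambda$, and let $m_1=\lceil\sqrt\sigma\,T\rceil$. For $0<\lambda\le\Lambda$,
\[
\frac{\PP(M_\lambda=T-1)}{\PP(M_\lambda=m_1)}\le\Big(\frac{\lambda}{m_1}\Big)^{T-1-m_1}\le\sigma^{(T-1-m_1)/2}.
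\]
This is exponentially small in $T$, while $b''_{m_1}\ge T^{-6}$. Also $\E b_{M_\Lambda}\to\sigma^6$ as $T\to\infty$. We may therefore fix $T$ and then, by compactness, $\eta>0$ such that
\begin{equation}\label{e:prof}
\E b_{M_\Lambda}\ge1-\varepsilon+2\eta,\qquad\E b''_{M_\lambda}\ge2\eta\quad\text{for }\tfrac12\le\lambda\le\Lambda.
\end{equation}

\emph{Step 2: a random system with this profile.} Put $\pi_m=0$ for $m\le5$. For $m\ge6$, define $\pi_m\in(0,1]$ by $(1-\pi_m)^{\binom m4}=1-b_m$, so that $\pi_m=1$ for $m\ge T$. The sequence $\pi_m$ is increasing, because for $6\le m<T$,
\[
-\log(1-\pi_m)=\frac{-\log(1-b_m)}{b_m}\cdot\frac{b_m}{\binom m4}
\]
is a product of positive increasing factors.

For a large integer $s$, put $p_0=p^s$ and $N=\lfloor\Lambda/p_0\rfloor$. Give the four-element subsets $e$ of $[N]$ independent labels $\xi_e$, uniform on $(0,1)$. Declare $B\subseteq[N]$ a path set if $\xi_e\le\pi_{|B|}$ for some $e\subseteq B$. This defines an increasing function $\Phi$. Averaging over the labels gives
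\begin{equation}\label{e:mean}
\E\,\Phi(B)=b_{|B|}.
\end{equation}
Every set of $T$ components is a path set, so every cut set has more than $N-T$ components.

Let $S$ be a path set, and let $i,j\in S$. Let $e\subseteq S$ have the smallest label in $S$, and let $m$ be the least integer with $\pi_m\ge\xi_e$. Then $6\le m\le|S|$, and no subset of $S$ with fewer than $m$ elements is a path set. Any $m$-element subset of $S$ containing $e\cup\{i,j\}$ is therefore a minimal path set. So $\Phi$ is coherent and satisfies (P).

\emph{Step 3: admissibility at $p_0$.} Let $f$ be the shock-averaged structure function for the common probability $p_0$. If $p_0|A|\le\frac12$, then $(1-p_0)^{|A|}\ge\frac12$, and \eqref{e:half} gives $\Delta_{ij}f(A)\ge0$ for every choice of labels.

Suppose that $\lambda=p_0|A|\in[\frac12,\Lambda]$. Regard
\[
Z=p_0^{-2}\Delta_{ij}f(A)=\E_J\,\Delta_{ij}\Phi(A\cap J)
\]
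as a function of the labels. By \eqref{e:mean}, $\E Z=\E b''_{|A\cap J|}$. The total variation distance between $|A\cap J|$ and $M_\lambda$ is at most $Np_0^2\le\Lambda p_0$. So for large $s$, \eqref{e:prof} gives $\E Z\ge\eta$, uniformly in $i,j,A$.

A change of $\xi_e$ can affect $\Delta_{ij}\Phi(A\cap J)$ only when $e\setminus\{i,j\}\subseteq J$. So it changes $Z$ by at most $c_e=2p_0^{|e\setminus\{i,j\}|}$. Since $|e\setminus\{i,j\}|\ge2$,
\[
\sum_ec_e^2\le4\sum_{d=2}^4(Np_0^2)^d=O(N^{-2}).
\]
By Lemma \ref{l:mcd}, $\PP(Z\le0)\le e^{-cN^2}$ for a constant $c>0$ that does not depend on $s$. There are at most $N^22^N$ triples $(i,j,A)$. Hence $f$ is supermodular with probability tending to one as $s\to\infty$.

In the same way, $\E f([N])\ge1-\varepsilon+\eta$ for large $s$, and one label changes $f([N])$ by at most $p_0^4$. Since $N^4p_0^8\to0$, Lemma \ref{l:mcd} gives $f([N])\ge1-\varepsilon$ with probability tending to one. Fix a large $s$ with $N-T\ge L$, and fix labels with both properties.

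\emph{Step 4: return to $p$.} Replace each component $l$ by a series module $S_l$ of $s$ components, each of which survives the shock with probability $p$. The new system is coherent, and its shock-averaged structure function is $A\mapsto f(\{l:S_l\subseteq A\})$. A second difference across two modules is zero or a second difference of $f$. A second difference within one module is zero or a first difference of $f$. So the new system is admissible. It survives the shocks with probability $f([N])$, and every cut set meets more than $N-T$ modules.
\end{proof}

\section{Some applications}
In this section $\phi_1$ and $\phi_2$ belong to one of the families of Remark \ref{r:fam}, with $\theta_1<\theta_2$.

In reliability theory, fatal shocks may arrive over time. Suppose that the components of a $k$-out-of-$n$ system, $2\le k\le n-1$, receive them according to independent Poisson processes of rate $\lambda$, independent of the lifetimes. The reliability at time $x$ is then \eqref{e:H} with $p=e^{-\lambda x}$. By Theorem \ref{t:kn}, the more dependent system is at least as reliable at every time
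\[
x\ge\frac1\lambda\log\frac{n-1}{k-1},
\]
whatever the marginal distributions. At any earlier positive time, some marginals make it strictly less reliable. This crossover time does not depend on the two copulas.

In actuarial science, $X_iI_{p_i}$ is the amount claimed on the $i$-th policy. Consider $1001$ policies, each producing a claim independently with probability $0.02$. Stronger dependence among the claim sizes makes the largest claim stochastically smaller. It makes the $k$-th largest claim stochastically larger for every $k\ge21$. For $2\le k\le20$, neither ordering holds for all claim size distributions.

In auction theory, let $X_i$ be the bid of the $i$-th of $n\ge3$ potential bidders, who take part independently with probability $p$. The second price is $X^p_{n-1:n}$. Stronger dependence among the bids raises this price stochastically, for all bid distributions, if and only if $p\le1/(n-1)$.

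\section{Conclusion}
We have determined which coherent systems, under independent shocks, can rank two Archimedean copulas for all marginal distributions. Apart from parallel systems, they are the admissible ones. For $k$-out-of-$n$ systems with a common shock probability, the threshold is $(k-1)/(n-1)$. Super-additivity is necessary for such a ranking, but it is sufficient only for series systems. Over all systems of a given tolerance, each tolerated failure requires exactly one more alternating derivative of $\psi_1\circ\phi_2$.

Two questions remain open. The optimality of the order $r+2$ was proved with weighted systems, and we have not determined the least order needed for ordinary $k$-out-of-$n$ systems when $r\ge2$. The systems of Theorem \ref{t:rel} are large and random, and explicit small examples would be of interest.

\end{document}
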